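# Finite-Chain Threshold Saturation for Nonbinary SC-LDPC Ensembles on the BEC: Decoding Above the Potential Threshold, and the Exact Order in the Nondegenerate Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density evolution for spatially coupled low-density parity-check (SC-LDPC) ensembles over GL$(2^m)$ on the binary erasure channel (BEC), with chain length $N$ and sufficiently large coupling width $w$. All node degrees are at least two and the design rate is positive. For every such ensemble, the belief propagation threshold exceeds its infinite-chain limit by at least $ce^{-CN/w}$. In particular, it lies strictly above the potential threshold whenever $N\le cw^2$. Under a nondegeneracy condition on the uncoupled recursion, which we verify for every $m$ for regular ensembles of given rate and large degree, we prove matching achievability and converse bounds. Slightly above the infinite-chain threshold, they determine the shortest chain that fails up to $O(w)$ positions. Equivalently, for large $N/w$ they determine the threshold excess up to a constant factor, uniformly in $w$.

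## I. Introduction

Spatial coupling originates in the convolutional LDPC codes of [2]. Kudekar, Richardson and Urbanke [3] showed that it raises the belief propagation (BP) threshold of a regular binary ensemble on the BEC to the threshold of optimal decoding. Potential functions later gave short proofs of this saturation for scalar recursions [4] and for binary memoryless symmetric channels [5]. The associated scalar decoding waves were analyzed in [6].

For ensembles over GL$(2^m)$, saturation was observed in [7] and studied through vector potentials in [8]. Zhang, Xu, Xu, Zeng and Sheng [1] constructed the potential for all degree distributions and all $m$. Their main theorem says that density evolution (DE) succeeds below the potential threshold $\epsilon^{\rm pot}$ if $N$ is large and $w$ is at least of the order of the inverse energy gap. Their converse says that DE fails above $\epsilon^{\rm pot}$ once $N$ exceeds an unspecified $N_0$. More recently, Lyu and He [9] proved saturation over $q$-ary symmetric channels in the limit $N\to\infty$ followed by $w\to\infty$, and Kasai [10] treated multidimensional coupling.

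These achievability theorems concern channels strictly better than the limiting threshold. To our knowledge, the order of the finite-chain correction to that threshold has not been determined, even for $m=1$. We determine it for the ensemble of [1], under the conditions below. Write $\epsilon(N,w)$ for its BP threshold and $\epsilon_w$ for the limit as $N\to\infty$. We assume degrees at least two, positive design rate and $w\ge w_0$. There are three results.

- For every such ensemble, $\epsilon(N,w)\ge\epsilon_w+ce^{-CN/w}$ and $\epsilon_w\ge\epsilon^{\rm pot}-Ce^{-cw}$ (Theorem 1). Chains with $N\le cw^2$ therefore decode at and above $\epsilon^{\rm pot}$. This range includes chains whose rate loss $O(w/N)$ vanishes.
- For nondegenerate ensembles (Definition 3) and small $\eta>0$, we give the least $N$ for which DE fails at $\epsilon_w+\eta$, with an error of $O(w)$ (Theorem 2). This replaces the unspecified length in the converse of [1] by a formula that is sharp in both directions.
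- For the same ensembles and $C\le N/w\le cw$, we obtain $\epsilon(N,w)-\epsilon^{\rm pot}$ up to a constant factor (Corollary 1). If the smallest variable degree is $d\ge3$, its order is $(N/w)^{2k/\log(d-1)}e^{-kN/w}$, with $k$ explicit. Degree-two variable nodes change the exponent.

The proofs balance the attraction between the two decoding fronts against the effect of the terminations. Exponentially weak interaction of fronts is classical for reaction–diffusion equations [12], and our corrections to subsolutions are in the spirit of [13]. The potential is that of [1], and the shift argument in Lemma 5 comes from [4], [5]. Exponential dependence on $w$ is predicted by the nonrigorous analysis of coupled mean-field models in [11]. We need it only to locate $\epsilon_w$, and prove it in Appendix A.

Section II fixes the model. Section III collects comparison estimates. Section IV develops the potential analysis and ends with the theorems. Section V concludes.

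### A. Notations

Positive constants $c,C,w_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(\lambda,\rho,m)$ and may change from line to line. We put $\nu=N/w$ and assume $w\ge w_0$ throughout. Intervals of positions consist of their integer points. Vector inequalities are coordinatewise, $|\cdot|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector. Logarithms are natural.

## II. Preliminaries

### A. Ensembles and Densities

Let $\lambda,\rho$ be the edge-perspective degree polynomials and $L,R$ the node-perspective ones. Our standing assumptions are $\lambda_1=\rho_1=0$ and $L'(1)<R'(1)$. Hence some check degree is at least three. Let $d\ge2$ be the smallest variable degree.

A BP message is a random subspace of $\mathbb F_2^m$, uniformly distributed given its dimension [15]. Its *density* is the law of the dimension. For independent subspaces with densities $a,b$, let $a\boxdot b$ and $a\boxtimes b$ be the densities of their intersection and sum. Let $H(a)$ be the mean dimension. The dimension formula for sums and intersections gives the duality rule of [1],
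$$H(a\boxdot b)+H(a\boxtimes b)=H(a)+H(b).\tag{1}$$

We represent a density $x$ by the coordinates $x^{(k)}=\Pr\{\dim\ge k\}$, $1\le k\le m$. The densities then form the convex set
$$\mathcal X=\{1\ge x^{(1)}\ge\dots\ge x^{(m)}\ge0\},$$
which is closed under coordinatewise maxima. The partial order of [1] is the coordinatewise order, and perfect knowledge is $0$. A density is *$\gamma$-interior* if each dimension has probability at least $\gamma$.

### B. DE Recursions

Let $\mathtt c_\epsilon$ be the binomial$(m,\epsilon)$ density. Put
$$f_\epsilon(y)=\mathtt c_\epsilon\boxdot\lambda^{\boxdot}(y),\qquad g(x)=\rho^{\boxtimes}(x),\qquad T_\epsilon=f_\epsilon\circ g.$$
A fixed point of $T_\epsilon$ is an uncoupled fixed point (UFP). We often omit $\epsilon$.

A *profile* is a map $x:\mathbb Z\to\mathcal X$. Define
$$(Au)_j=\frac1w\sum_{i=0}^{w-1}u_{j+i},\qquad (A^*u)_t=\frac1w\sum_{i=0}^{w-1}u_{t-i},\qquad P=A^*A,$$
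so that $P_{ts}=(w-|t-s|)_+/w^2$. The update of SC-LDPC$(\lambda,\rho,N,w,m)$ and its unterminated version are
$$\mathcal T_{\epsilon,N}x=A^*\big(1_{[0,N-1]}f_\epsilon(Ag(x))\big),\qquad \mathcal T_\epsilon x=A^*f_\epsilon(Ag(x)).$$

**Definition 1.** The chain *fails* at $\epsilon$ if $\mathcal T_{\epsilon,N}$ has a nonzero coupled fixed point (CFP). Otherwise it *decodes*. Let $\epsilon(N,w)$ be the supremum of the $\epsilon$ at which it decodes, and let $\epsilon_w=\inf_N\epsilon(N,w)$. For $\epsilon>\epsilon_w$, let $N_c(\epsilon,w)$ be the least $N$ for which the chain fails.

All maps above are monotone, so failure persists when $\epsilon$ or $N$ increases. DE started from $\mathbf 1$ decreases to the *maximal CFP*.

Fix $\epsilon_+\in(L'(1)/R'(1),1)$, and fix $\epsilon_->0$ so small that all updates are contractions for $\epsilon\le2\epsilon_-$. All estimates below are uniform for $\epsilon\in[\epsilon_-,\epsilon_+]$, which is the only range needed.

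## III. Partial Ordering and Comparison Estimates

### A. The Node Updates

**Lemma 1.** The polynomial maps $f_\epsilon,g$ vanish at $0$ and satisfy the following on $\mathcal X$.

1. Their Jacobians are nonnegative, and $f_{\epsilon'}\ge(1+c(\epsilon'-\epsilon))f_\epsilon$ for $\epsilon'\ge\epsilon$.
2. We have $g(x)\ge x$, $\ g(x)^{(k+1)}\ge cx^{(k)}x^{(1)}$, $\ f(y)^{(k)}\ge c(y^{(k)})^{d-1}$ and $|f(y)|\le|y|^{d-1}$.
3. We have $g'(x)_{kk}\ge\rho'(1-|x|)$ and $f'(y)_{kk}\ge c(y^{(k)})^{d-2}$.
4. If $x$ is $\gamma$-interior and $y^{(m)}\ge\gamma$, every entry of $f'(y)g'(x)$ is at least $c(\gamma)>0$.
5. A density $x=\mathtt c_\epsilon\boxdot b$ satisfies $|x|\le1-c$ and is $cx^{(m)}$-interior. Every output of $T$, $\mathcal T_\epsilon$ or $\mathcal T_{\epsilon,N}$ has this form.
6. The matrix $T_\epsilon'(0)$ has the left eigenvector $\psi_0=(1,2,\dots,2^{m-1})$, with eigenvalue
$$\mu_0(\epsilon)=T_\epsilon'(0)_{11}=\lambda_2\rho'(1)\frac{(1+\epsilon)^m-1}{2^m-1}.$$

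*Proof.* Let $S$ have density $a$, and let $S_0\subset\dots\subset S_m$ be an independent uniform flag. The map $y\mapsto a\boxdot y$ is linear in our coordinates, with $(k,i)$ entry
$$\Pr\{\dim(S\cap S_i)\ge k>\dim(S\cap S_{i-1})\}.$$
The Jacobian of $x\mapsto a\boxtimes x$ has the same form with sums in place of intersections. The matrices $f'$ and $g'$ are nonnegative combinations of these, with $a=\mathtt c_\epsilon\boxdot y^{\boxdot(j-2)}$ and $a=x^{\boxtimes(j-2)}$ respectively, where $j$ is the node degree. This gives 1), since the coordinates of $\mathtt c_\epsilon$ have logarithmic derivatives bounded below.

For 2), a random subspace of dimension at least $k$ contains a given $k$-space with probability at least $c$. A nonzero one escapes a given proper subspace with probability at least $1/2$. An intersection is nonzero only if all its members are.

For 3), use the events $S=0$ and $S\supset S_k$, respectively. For 4), bound the $(k,i)$ entry below by $f'_{km}g'_{mi}$. For the first factor, use the event that $\dim S=k$ and $S\not\subset S_{m-1}$. For the second, use a check of degree at least three and the event that $S$ is a hyperplane containing $S_{i-1}$ but not $S_i$.

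In 5), dimension zero has probability at least $(1-\epsilon)^m$. Each dimension has probability at least $cb^{(m)}\ge cx^{(m)}$. For 6), the quantity $\psi_0\cdot x/(2^m-1)$ is the probability of containing a given nonzero vector, which is multiplicative under $\boxdot$. Also $g'(0)=\rho'(1)I$. ∎

### B. Subsolutions

Call a profile a *subsolution* if $x\le\mathcal T_\epsilon x$. The map $\mathcal T_\epsilon$ commutes with translations and reflections. Monotone iteration gives the following principle.

**(S)** If a nonzero subsolution at $\epsilon$ is supported on $n$ consecutive sites, then the chain of length $n+w$ fails. In particular $\epsilon_w\le\epsilon$.

For two profiles, put $x^\tau=x+\tau(x'-x)$ and $y^\tau=Ag(x^\tau)$. Then
$$(\mathcal Tx'-\mathcal Tx)_t=\frac1{w^2}\sum_{j=t-w+1}^{t}\ \sum_{s=j}^{j+w-1}\int_0^1f'(y_j^\tau)g'(x_s^\tau)\,d\tau\,(x'_s-x_s).\tag{2}$$
Lemma 1 and Jensen's inequality also give
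$$(\mathcal Tx)_t^{(k)}\ge c\big((Px^{(k)})_t\big)^{d-1}.\tag{3}$$

The maximal CFP $x$ is a subsolution supported on $[0,N+w-2]$, and $x=\mathcal Tx$ on $[w-1,N-1]$. It satisfies $|x_{t+1}-x_t|\le1/w$. It is symmetric, and nondecreasing up to its center, because box averaging preserves symmetric unimodality.

**Lemma 2.** The maximal CFP satisfies $x_t^{(m)}\ge c|x_t|^C$, and the same inequality holds for every UFP. If $N\ge3w$, $1\le\ell\le w/2$, $t\ge\ell-1$, and $t+w$ does not exceed the center, then
$$|x_t|\ge c(\ell/w)^d\,|x_{t+w+1-2\ell}|^{d-1}.\tag{4}$$

*Proof.* Put $y=Ag(x)$, and let $x_t^{(k)}=\gamma$ with $k<m$. At least $\gamma w$ indices $j\in(t-w,t]$ belong to the chain. Each window $[j,j+w)$ contains at least $\gamma w/2$ sites within distance $\gamma w/2$ of $t$, and $x^{(k)}\ge\gamma/2$ at these sites. By Lemma 1, $y_j^{(k+1)}\ge c\gamma^3$, so $x_t^{(k+1)}\ge c\gamma^{3d-2}$. Induct on $k$. For a UFP, apply Lemma 1 directly.

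For (4), retain the indices $j\in(t-\ell,t]$ and the last $\ell$ sites of each window. For these indices, $|y_j|\ge(\ell/w)|x_{t+w+1-2\ell}|$. ∎

### C. A Linear Estimate

For $0<\mu<1$, let $\kappa_w(\mu)$ be the positive root of
$$\mu\sum_\xi P_{0\xi}e^{\kappa\xi}=\mu\left(\frac{\sinh(w\kappa/2)}{w\sinh(\kappa/2)}\right)^2=1.\tag{5}$$
We use it only for $\mu$ in a fixed compact subset of $(0,1)$. There $\kappa_w\asymp1/w$ and $d\kappa_w/d\mu=O(1/w)$.

Let $J=[p,q]$ and let $\omega\ge0$ on $J$. Partition $J$ into consecutive blocks of $w$ sites, the last possibly shorter. Let $\|\omega\|$ be the sum of the maxima of $\omega$ over the blocks.

**Lemma 3.** Let $u\ge0$ be a scalar sequence and $\kappa=\kappa_w(\mu)$. There is $B_0>0$ such that the following hold for $t\in J$, as do their mirror images.

1. If $u\le\mu(1+\omega)Pu$ on $J$, $\|\omega\|\le B_0$, and $u=0$ on $(p-w,p)$, then $u_t\le2e^{-\kappa(q-t)}\max_{(q,q+w)}u$.
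2. If $u\ge\mu e^{-\omega}Pu$ on $J$ and $\|\omega\|\le B$, then $u_t\ge c(B)e^{-\kappa(q-t)}\min_{(q,q+w)}u$.

*Proof.* Let $Z_n$ be the random walk from $t$ with step law $\mu P_{0\xi}e^{\kappa\xi}$, and let $n_*$ be its exit time from $J$. Its steps are bounded by $w$. Their mean is
$$\mu\sum_\xi P_{0\xi}\,\xi\sinh(\kappa\xi)\ge\mu\kappa(w^2-1)/6\ge cw.$$
By Hoeffding's inequality, the expected number of visits to any block is at most $C$. Hence $\Omega=\sum_{n<n_*}\omega(Z_n)$ has mean at most $C\|\omega\|$ from every starting point.

The first step is at least $cw$ with probability at least $c$. Moreover $e^{-2\kappa Z_n}$ is a martingale. By the maximal inequality, the walk never goes below $t$ with probability at least some $p_0>0$. It then exits to the right.

Put $v_t=e^{-\kappa t}u_t$. In case 1), expanding the product and using the Markov property gives
$$\mathbb E\prod_{n<n_*}(1+\omega(Z_n))\le\sum_{k\ge0}(C\|\omega\|)^k\le2.$$
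Iterating the inequality yields $v_t\le2\max_{(q,q+w)}v$. In case 2), iteration yields $v_t\ge\mathbb E[e^{-\Omega}v(Z_{n_*})]$. Jensen's inequality, conditional on exit to the right, bounds this below by $p_0e^{-CB/p_0}\min_{(q,q+w)}v$. ∎

## IV. Potential Functions and Threshold Saturation

### A. LDPC$(\lambda,\rho,m)$

Write $\langle a,b\rangle=H(a\boxdot b)=\sum_{i,j}a^{(i)}D_{ij}b^{(j)}$. For two independent uniform flags,
$$D_{ij}=\mathbb E\big[\dim(S_i\cap S'_j)-\dim\big((S_{i-1}\cap S'_j)+(S_i\cap S'_{j-1})\big)\big]\ge0.$$
The matrix $D$ is symmetric, and $D_{ii}>0$ because the flags can coincide. Put
$$F_\epsilon(y)=\frac{H(\mathtt c_\epsilon\boxdot L^{\boxdot}(y))}{L'(1)},\qquad G(x)=H(x)-\frac{H(R^{\boxtimes}(x))}{R'(1)}.$$
Differentiation and (1) give $dF(y)[h]=\langle f(y),h\rangle$ and $dG(x)[h]=\langle g(x),h\rangle$. As in Lemma 1, $F_\epsilon(y)\ge c|y|^d$, and $F_{\epsilon'}\ge(1+c(\epsilon'-\epsilon))F_\epsilon$ for $\epsilon'\ge\epsilon$.

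**Definition 2.** The potential and the potential threshold are
$$U(x;\epsilon)=\langle x,g(x)\rangle-G(x)-F_\epsilon(g(x)),$$
$$\epsilon^{\rm pot}=\inf\{\epsilon:\text{some nonzero UFP has }U\le0\}.$$

By (1), $L'(1)U$ is the potential of [1]. The next lemma shows that the thresholds also agree.

**Lemma 4.**

1. If $z\le Tz$ or $z\ge Tz$, the iterates of $z$ converge to a UFP and $U$ does not increase along them. If also $|z|\le1-c$, then $U(z)-U(Tz)\ge c|Tz-z|^2$.
2. We have $\epsilon^{\rm pot}\le L'(1)/R'(1)$ and $\mu_0(\epsilon^{\rm pot})\le1$.
3. For $\epsilon>\epsilon^{\rm pot}$, some UFP has $U<0$. For $\epsilon<\epsilon^{\rm pot}$, every nonzero UFP has $U\ge c(\epsilon^{\rm pot}-\epsilon)^{d+1}$.

*Proof.* We have $dU(x)[h]=\langle x-Tx,g'(x)h\rangle$. Take $h=Tz-z$. By monotonicity, the derivative at $z+\tau h$ is at most $-(1-\tau)\langle h,g'(z+\tau h)h\rangle$. All coordinates of $h$ have the same sign, so 1) follows.

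For 2), apply 1) to $\mathbf 1$, whose potential is $m/R'(1)-m\epsilon/L'(1)$. If $\mu_0(\epsilon)>1$, then $z=(\alpha,0,\dots,0)$ satisfies $z\le Tz$, strictly in the first coordinate, for all small $\alpha>0$. Integrating $dU$ gives $U(z)<0$, so 1) applies again.

A nonzero UFP at $\epsilon$ satisfies $z\le T_{\epsilon'}z$ for $\epsilon'>\epsilon$, and
$$U(z;\epsilon')\le U(z;\epsilon)-c(\epsilon'-\epsilon)|z|^d.$$
With 1), this proves the first part of 3). If $\epsilon<\epsilon^{\rm pot}$, then $\psi_0\cdot z\le(\mu_0(\epsilon)+C|z|)\psi_0\cdot z$, so $|z|\ge c(\epsilon^{\rm pot}-\epsilon)$. Take $\epsilon'=(\epsilon+\epsilon^{\rm pot})/2$. By 1), $U(z;\epsilon')>0$, which proves the second part. ∎

**Definition 3.** The ensemble is *nondegenerate* if the following hold at $\epsilon=\epsilon^{\rm pot}$:

- $\mu_0<1$, which is automatic when $d\ge3$;
- exactly one nonzero UFP $z_*$ has $U\le0$;
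- the spectral radius of $T'(z_*)$ is less than one.

In this case $z_*$ continues to a smooth branch $z(\epsilon)$ of UFPs. Since $U(z(\epsilon);\epsilon)>0$ below $\epsilon^{\rm pot}$, we have $U(z_*;\epsilon^{\rm pot})=0$. By Lemmas 1 and 2, $z(\epsilon)$ is interior and $T_\epsilon'(z(\epsilon))$ has positive entries. Its Perron eigenvalue $\mu(\epsilon)$ and positive left eigenvector $\psi$ therefore vary smoothly.

**Proposition 1.** For every $m$ and $\alpha\in(0,1)$ there is $d_0$ such that every $(d,r)$-regular ensemble with $d_0\le d<r\le d/\alpha$ is nondegenerate.

The proof is in Appendix B.

### B. SC-LDPC$(\lambda,\rho,N,w,m)$

**Proposition 2.** Under the standing assumptions, $\epsilon^{\rm pot}-Ce^{-cw}\le\epsilon_w\le\epsilon^{\rm pot}$.

*Proof.* The lower bound is proved in Appendix A. For the upper bound, consider
$$\mathcal U(x)=\sum_{t=0}^{N+w-2}\big(\langle x_t,g(x_t)\rangle-G(x_t)\big)-\sum_{j=0}^{N-1}F((Ag(x))_j).$$
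Its derivative is $\sum_t\langle(x-\mathcal T_{\epsilon,N}x)_t,g'(x_t)h_t\rangle$. As in Lemma 4, it does not increase along monotone DE. For $\epsilon>\epsilon^{\rm pot}$, start from a constant UFP $z$ with $U(z)<0$. DE decreases from this profile, and the initial potential $NU(z)+O(w)$ is negative for large $N$. The limit is therefore nonzero. ∎

For the rest of this subsection the ensemble is nondegenerate and $\epsilon$ is close to $\epsilon^{\rm pot}$.

For $z\in\{0,z_*\}$, choose $v>0$ with $T'(z)v<v$, and use the norm $\max_k|x^{(k)}|/v^{(k)}$ near $z$. Let $\mathcal B_0(\delta)$ and $\mathcal B_*(\delta)$ be the corresponding closed balls in $\mathcal X$. Fix a small $\delta$. By (2), for $\epsilon$ close enough to $\epsilon^{\rm pot}$, the map $\mathcal T$ preserves each ball and contracts in it by a factor $\vartheta<1$ independent of small $\delta$. The contraction principle gives the following.

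**(D)** Let $J\subset\mathbb Z$, and prescribe data in one of the balls on the sites outside $J$ at distance less than $w$ from it. Then $x=\mathcal Tx$ has a unique solution on $J$ with values in that ball. It is monotone in the data and Lipschitz in $\epsilon$. It dominates every subsolution in the ball with the same data. A change of the data at distance $n$ affects it by at most $C\vartheta^{n/w}$ times that change.

In particular, the solution is within $C\delta\vartheta^{n/w}$ of $0$ or $z(\epsilon)$ at distance $n$ from the complement of $J$. For profiles $x\le x'$ with values in $\mathcal B_*(\delta)$ near $t$, (2) gives
$$\psi\cdot(\mathcal Tx'-\mathcal Tx)_t=\mu(\epsilon)\,(1+O(\omega_t))\,\big(P\,\psi\cdot(x'-x)\big)_t,\tag{6}$$
where $\omega_t$ is the largest distance of either profile from $z(\epsilon)$ on $(t-w,t+w)$. If $d=2$, the same holds in $\mathcal B_0(\delta)$ with $0,\psi_0,\mu_0$. For solutions of (D) on an interval, $\|\omega\|=O(\delta)$. We take $\delta$ small enough for part 1) of Lemma 3 to apply to them.

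Translate a nonzero maximal CFP so that $0$ is its first site outside $\mathcal B_0(\delta/2)$. Let $-a$ be the first site of the chain and $b\in\frac12\mathbb Z$ its center. Thus
$$N=2a+2b-w+2.\tag{7}$$

**Lemma 5.** There are an integer $K\ge2$ and $\gamma>0$ such that, for $\epsilon$ close to $\epsilon^{\rm pot}$ and $N\ge3w$, every nonzero maximal CFP satisfies:

1. $a,b\ge(K+10)w$;
2. $x\le z(\epsilon)$, and $x_t\in\mathcal B_*(\delta/2)$ for $(K-1)w\le t\le2b-(K-1)w$;
3. $x_t$ is $\gamma$-interior for $-(K+2)w\le t\le2b+(K+2)w$.

*Proof.* For $i\le b$, put $\hat x_t=x_{\min(t,i)}$, $\hat q=g(\hat x)$ and $\hat y=A\hat q$. These sequences are monotone with increments $O(1/w)$. Taylor's formula gives
$$\sum_t\langle\hat x_t,\hat q_{t+1}-\hat q_t\rangle=\langle x_i,g(x_i)\rangle-G(x_i)+O(1/w),$$
$$\sum_t\big\langle A^*(1_{\ge-a}f(\hat y))_t,\hat q_{t+1}-\hat q_t\big\rangle=F(g(x_i))-F(\hat y_{-a})+O(1/w).$$
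Let $o_i=\max_{|s-i|<w}|x_s-x_i|$. For $t<i$, the CFP equation gives $\hat x_t\le A^*(1_{\ge-a}f(\hat y))_t+Co_i\mathbf 1$. The error term is unnecessary for $i=\lfloor b\rfloor$, since then $\hat x\ge x$. With $y=Ag(x)$ and the peak $\bar x=x_{\lfloor b\rfloor}$, we obtain
$$U(x_i)\le C/w+Co_i,\qquad U(\bar x)+F(y_{-a})\le C/w.\tag{8}$$

Consider any sequence of such CFPs with $\epsilon\to\epsilon^{\rm pot}$ and $w\to\infty$. The peak lies outside $\mathcal B_0(\delta)$, since otherwise contraction gives $x=0$. It satisfies $\bar x\le T\bar x$, so it increases under $T$ to a UFP with potential at most $C/w$. By nondegeneracy, this UFP is eventually $z(\epsilon)$, whose potential tends to zero. Hence $x\le z(\epsilon)$. Lemma 4 and (8) now give $y_{-a}\to0$ and $T\bar x-\bar x\to0$. Consequently $\bar x\to z_*$.

Put $u=(z(\epsilon)-x)^{(1)}$. Apply (2) and part 3) of Lemma 1 on the half of the segment nearer to $z(\epsilon)$. This gives $u\ge cPu$ on $\mathbb Z$. Since $u\ge c$ on $t<0$, we get $u_{\lfloor b\rfloor}\ge ce^{-Cb/w}$, and so $b/w\to\infty$.

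If $a/w$ were bounded along a subsequence, boundedly many applications of (4) with $\ell=\lceil w/4\rceil$ would give $|x_{-a+\lceil w/2\rceil}|\ge c$. This contradicts $y_{-a}\to0$. Hence 1) holds for any fixed $K$, once $w$ is large and $\epsilon$ is close to $\epsilon^{\rm pot}$.

By compactness, there is $\alpha>0$ such that every density outside both balls of radius $\delta/2$ satisfies $|x-Tx|\ge\alpha$ or $U(x)\ge\alpha$, for all $\epsilon$ near $\epsilon^{\rm pot}$. The sites of $[0,b]$ outside both balls form an initial interval. If its length were at least $(K-1)w$, monotonicity would give a site $i$ at distance at least $2w$ from its ends with $o_i\le C/K$. Then $|x_i-Tx_i|\le C/K$ and $U(x_i)\le C/K+C/w$. This is impossible for large $K$ and $w$, which proves 2). Finally, 3) follows from (4), Lemma 2 and part 5) of Lemma 1. ∎

Define
$$\Theta(n)=\begin{cases}\exp\big(-2\kappa_w(\mu_0(\epsilon))\,n\big),&d=2,\\ \exp\big(-(d-1)^{n/(w-1)}\big),&d\ge3.\end{cases}$$
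For $d\ge3$, raising $\Theta$ to a fixed positive power only shifts its argument by $O(w)$.

**Lemma 6.** In the setting of Lemma 5,
$$|x_{-n}|^2\le C\Theta(n-Cw)\quad(n\ge0),\qquad |x_{-n}|^2\ge c\,\Theta(n+Cw)\quad(0\le n\le a-2w).$$

*Proof.* For $d=2$, compare $x$ with $0$ in (6). By (D), $|x_{-n}|\le C\delta\vartheta^{n/w}$. Apply part 1) of Lemma 3 on $[-a,-w]$, and part 2) on $[-a+w,-w]$. Part 3) of Lemma 5 supplies the lower bound on $(-w,0]$.

For $d\ge3$ and $t+w-1<0$, we have $|x_t|\le C|x_{t+w-1}|^{d-1}$. Since $\delta$ is small, iteration gives the upper bound. For the lower bound, put
$$t_0=0,\qquad \ell_k=\lceil2^{-k-1}w\rceil,\qquad t_k=t_{k-1}-(w+1-2\ell_k).$$
Then $t_k\le-k(w-1)+w$. As long as $t_k\ge-a+w$, (4) shows that $\Lambda_k=-\log|x_{t_k}|$ satisfies $\Lambda_k\le(d-1)\Lambda_{k-1}+Ck$. Hence $\Lambda_k\le C(d-1)^k$. Monotonicity covers the intermediate sites. ∎

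**Definition 4.** The *core* is $\Gamma=[-Kw,Kw]$. Let $\xi$ be data on $\Gamma$ that lie in $\mathcal B_0(\delta)$ on its first $w$ sites and in $\mathcal B_*(\delta)$ on its last $w$ sites. For integers $p,q\ge(K+3)w$, the *extension* $\mathcal E(\xi;\epsilon,p,q)$ is the profile that

- is symmetric about $q$, equals $\xi$ on $\Gamma$, and vanishes to the left of $-p$;
- solves (D) in $\mathcal B_0(\delta)$ on $[-p,-Kw)$ and in $\mathcal B_*(\delta)$ on $(Kw,2q-Kw)$.

For $p=q=\infty$, we solve (D) on the two half-lines outside $\Gamma$.

Uniqueness in (D) makes the middle solution symmetric. By (D), the finite extensions converge at each site to the infinite one as $p,q\to\infty$. An extension is a subsolution as soon as $\xi\le\mathcal T\mathcal E$ on $\Gamma$.

### C. Theorems for Finite Chains

**Theorem 1.** Let $\lambda_1=\rho_1=0$ and $L'(1)<R'(1)$. For all $w\ge w_0$ and $N\ge1$,
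$$\epsilon(N,w)\ge\epsilon_w+ce^{-CN/w}\ge\epsilon^{\rm pot}+ce^{-CN/w}-Ce^{-cw}.$$
In particular, $\epsilon(N,w)>\epsilon^{\rm pot}$ whenever $N\le cw^2$. Nondegeneracy is not required.

*Proof.* By Proposition 2 and monotonicity in $N$, it suffices to prove the following: if $N\ge3w$ and the chain fails at $\epsilon\le\epsilon_+$, then $\epsilon-\epsilon_w\ge e^{-C\nu}$. Let $x$ be the maximal CFP in its original position, with center $b$ and peak $\bar x$. Put $y=Ag(x)$.

*Step 1: the peak.* If $d\ge3$, then $\bar x\le T\bar x$ gives $|\bar x|\ge c$. If $d=2$, then $u=\psi_0\cdot x$ satisfies $u\le(\mu_0(\epsilon)+C|\bar x|)Pu$. Sum this against $\cos(\pi(t-b)/2N)$. This function is nonnegative on the support of $Pu$, and it is an eigenfunction of $P$ with eigenvalue at most $1-c\nu^{-2}$. Thus
$$\mu_0(\epsilon)+C|\bar x|\ge1+c\nu^{-2}.$$
Since $\mu_0(\epsilon^{\rm pot})\le1$, either $\epsilon\ge\epsilon^{\rm pot}+c\nu^{-2}$, and we are done, or $|\bar x|\ge c\nu^{-2}$.

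The bound on increments gives $(Px^{(m)})_t\ge c(\bar x^{(m)})^2$ for $|t-b|\le w/2$. By (3) and Lemma 2,
$$x_t\ge\gamma_1\mathbf 1\qquad(|t-b|\le w/2),\tag{9}$$
where $\gamma_1=c$ if $d\ge3$, and $\gamma_1=c\nu^{-C}$ if $d=2$.

*Step 2: the active interval.* If $d=2$, let $J=[0,N+w-2]$. If $d\ge3$, fix a small constant $\delta_1\le\gamma_1/4$ and let $J=\{t:|(\mathcal Tx)_t|>\delta_1\}$. In both cases $J$ is an interval $[t_0,t_1]$ containing the sites in (9).

We claim that there is a constant $\theta\in(0,1/10]$ such that each $t\in J$ has at least $\theta w$ indices $j$ with
$$[t,t+2\theta w]\subset[j,j+w),\qquad f'(y_j)\ge cI.\tag{10}$$
For $d=2$, the matrix bound always holds. For $d\ge3$, at least $\delta_1w/2$ indices $j\in(t-w,t]$ have $|y_j|\ge\delta_1/2$. For these, Lemma 2 and Jensen's inequality give $y_j^{(m)}\ge c$. Discard those whose windows end before $t+\delta_1w/5$, and take $\theta=\delta_1/10$.

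If $d\ge3$ and $t\notin J$, the average of $|y_j|$ over $(t-w,t]$ is at most $(C\delta_1)^{1/(d-1)}$. Also $f'(0)=0$. We choose $\delta_1$ so small that, by (2), the $t$-th component of $\mathcal T$ is $\frac12$-Lipschitz on profiles within distance $\delta_1$ of $x$.

*Step 3: lowering $\epsilon$.* Choose a constant $\beta$ with $|\mathcal T_\epsilon-\mathcal T_{\epsilon-\zeta}|\le\beta\zeta/2$. Put $W=(t_1,t_1+w/2]$ and
$$h_t=\sigma e^{B(t-t_1-w/2)/w}\,1_{J\cup W}(t),\qquad \tilde x_t=\big(x_t+(h_t-\beta\zeta)\mathbf 1\big)_+.$$
Here $\sigma=c\gamma_1$ and $\zeta=c\min_Jh$, with small constants $c$. The profile $\tilde x$ takes values in $\mathcal X$ and has finite support.

The bound (10) persists along the segment from $x$ to $\tilde x$, and $g'\ge cI$ there. For $t\in J$, (2) therefore gives
$$(\mathcal T_{\epsilon-\zeta}\tilde x)_t\ge x_t+(ce^{B\theta}h_t-C\zeta)\mathbf 1\ge\tilde x_t,$$
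provided the constant $B$ satisfies $ce^{B\theta}\ge2$. Now let $t\notin J\cup W$. If $d=2$, then $\tilde x_t=0$. If $d\ge3$, monotonicity and Step 2 give $(\mathcal T_{\epsilon-\zeta}\tilde x)_t\ge x_t-\beta\zeta\mathbf 1$. Thus $\tilde x\le\mathcal T_{\epsilon-\zeta}\tilde x$ everywhere outside $W$.

*Step 4: covering $W$.* We have $\tilde x\le\frac12\gamma_1\mathbf 1$ on $W$, and $\tilde x\ge\frac12\gamma_1\mathbf 1$ on the sites in (9). Choose a reflection $t\mapsto n-t$ that maps $W$ into those sites, and consider $\max(\tilde x_t,\tilde x_{n-t})$. Wherever one of the two profiles may violate the subsolution inequality, the other satisfies it and is larger. The maximum is therefore a nonzero subsolution at $\epsilon-\zeta$ with finite support. By (S), $\epsilon-\epsilon_w\ge\zeta\ge e^{-C\nu}$. ∎

**Theorem 2.** Suppose in addition that the ensemble is nondegenerate. Put $\kappa=\kappa_w(\mu(\epsilon_w))$ and, if $d=2$, put $\kappa_0=\kappa_w(\mu_0(\epsilon_w))$. There is $\eta_0>0$ such that, uniformly in $w\ge w_0$ and $0<\eta\le\eta_0$,
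$$N_c(\epsilon_w+\eta,w)=\frac1\kappa\log\frac1\eta+O(w)+\begin{cases}\dfrac1{\kappa_0}\log\dfrac1\eta,&d=2,\\[2mm] \dfrac{2(w-1)}{\log(d-1)}\log\log\dfrac1\eta,&d\ge3.\end{cases}\tag{11}$$
Consequently, uniformly in $w\ge w_0$ and $N\ge Cw$,
$$\epsilon(N,w)-\epsilon_w\asymp\begin{cases}\exp\Big(-\dfrac{\kappa\kappa_0}{\kappa+\kappa_0}N\Big),&d=2,\\[2mm] (N/w)^{2\kappa(w-1)/\log(d-1)}\,e^{-\kappa N},&d\ge3.\end{cases}\tag{12}$$

*Proof.* Put $\epsilon=\epsilon_w+\eta$. By Proposition 2, Subsection IV-B applies. Changing the erasure probability by $O(\eta)$ changes $\kappa$ and $\kappa_0$ by $O(\eta/w)$, and hence changes (11) by $O(w)$. We may therefore evaluate these rates at the erasure probability of the CFP under discussion.

*Converse.* Put $\epsilon'=\epsilon_w+\eta/2$, and let $x$ be the nonzero maximal CFP of a long chain at $\epsilon'$. With the left end fixed, the maximal CFP increases with $N$. So $a$ does not increase with $N$, and $b\to\infty$. Given $p$ and $q$, we can thus arrange that $b\ge2q$. Let $\tilde x=\mathcal E(x|_\Gamma;\epsilon',p,q)$.

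On $(Kw,2q-Kw)$, both $x$ and $\tilde x$ solve (D). Their left data agree, and the right data of $\tilde x$ are smaller. By (6) and part 1) of Lemma 3,
$$0\le x-\tilde x\le Ce^{-2\kappa q}\mathbf 1\quad\text{on }(Kw,(K+1)w].$$

On $[-p,-Kw)$, let $x'$ solve (D) with the data of $x$ on both sides. Then $x'\ge x$ and $x'\ge\tilde x$. The data of $x'$ and $\tilde x$ differ only on the left, by at most $|x_{-p}|$. On the $w$ sites next to the core, their difference is at most $Ce^{-\kappa_0p}|x_{-p}|$ if $d=2$, by Lemma 3. It is at most $C|x_{-p}|$ if $d\ge3$, by (D). By Lemma 6, both bounds are at most $C\Theta(p-Cw)$.

On $\Gamma$ we have $x=\mathcal T_{\epsilon'}x\ge\gamma\mathbf 1$. Hence, on $\Gamma$,
$$\mathcal T_\epsilon\tilde x\ge(1+c\eta)\,\mathcal T_{\epsilon'}\tilde x\ge(1+c\eta)\Big(x-C\big(e^{-2\kappa q}+\Theta(p-Cw)\big)\mathbf 1\Big)\ge x,$$
provided that $e^{-2\kappa q}+\Theta(p-Cw)$ is at most a small constant times $\eta$. Then $\tilde x$ is a subsolution at $\epsilon$, and (S) gives $N_c\le2p+2q+w+1$. Choosing $p$ and $q$ so that each term just meets half of this bound gives the upper bound in (11).

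*Achievability.* Let $N=N_c(\epsilon,w)$. By Theorem 1, $N\ge3w$ for small $\eta_0$. Let $x$ be the maximal CFP, and put $x^+=\mathcal E(x|_\Gamma;\epsilon,\infty,\infty)$.

Then $x^+\ge x$. On the left this follows from (D). On the right, start the iteration for (D) from the constant $z(\epsilon)\ge x$, and note that every iterate dominates $x$. We now bound $x^+-x$ from below on each side of the core.

*The right side.* Both profiles are fixed by $\mathcal T$ on $(Kw,2b]$. Put $u=\psi\cdot(x^+-x)$. Equation (6) applies on $(Kw,2b-Kw)$. On the remaining $O(w)$ sites, part 4) of Lemma 1 and Lemma 5 give $u\ge cPu$. So part 2) of Lemma 3 applies with bounded $B$. On $(2b,2b+w)$ the two profiles lie in different balls, so $u\ge c$ there. Hence
$$|x^+-x|\ge ce^{-2\kappa b}\quad\text{on }(Kw,(K+1)w].\tag{13}$$

*The left side.* The profile $x^+$ is fixed by $\mathcal T$ to the left of the core. Lemma 6 and boundedly many applications of (3) give
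$$|x^+_{-n}|^2\ge c\,\Theta(n+Cw)\qquad(0\le n\le a+w).\tag{14}$$
On $[-a-w,-a)$ we have $x=0$. On $[-a,-Kw)$ we have $x^+-x\ge\mathcal Tx^+-\mathcal Tx$.

If $d=2$, part 2) of Lemma 3 carries the difference from $[-a-w,-a)$ to the core, at the cost of a factor $ce^{-\kappa_0a}$. If $d\ge3$, put $u=(x^+-x)^{(1)}$. By (2), (14) and part 3) of Lemma 1,
$$u_{-n}\ge c\,\Theta(n+Cw)\,(Pu)_{-n}\qquad(Kw<n\le a).$$
Move to the right in steps of $\lfloor w/2\rfloor$. The logarithms of the successive losses sum to a geometric series plus $O(a/w)$, and hence to $O((d-1)^{a/(w-1)})$. In both cases,
$$|x^+-x|\ge c\,\Theta(a+Cw)\quad\text{on }[-(K+1)w,-Kw).\tag{15}$$

*Using the difference to lower $\epsilon$.* Let $\sigma=c\max\{e^{-2\kappa b},\Theta(a+Cw)\}$, with $c$ small. By (13) and (15), $|x^+-x|\ge\sigma$ on a block $W$ of $w$ sites adjacent to $\Gamma$.

Both $x$ and $x^+$ are uniformly interior within distance $w$ of $\Gamma$, by Lemma 5 and part 5) of Lemma 1. So there is $c_1\in(0,1/2]$ such that every $x'\ge x$ close to $x^+$ satisfies
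$$\mathcal Tx'\ge x+2c_1(P|x'-x|)\mathbf 1\quad\text{on }\Gamma.$$
Put $Q=c_11_\Gamma P$ and $h=\sigma\sum_{n=1}^{8K}Q^n1_W$. Each application of $Q$ extends a lower bound by $\lfloor w/2\rfloor$ sites, at the cost of a constant factor. Hence $c\sigma\le h\le\sigma$ on $\Gamma$. For $x'=x^++h\mathbf 1$ we obtain
$$\mathcal Tx'\ge x+2Q(\sigma1_W+h)\mathbf 1\ge x+2h\mathbf 1\quad\text{on }\Gamma.$$

The data $\xi=(x+h\mathbf 1)|_\Gamma$ are admissible in Definition 4, and their infinite extension dominates $x'$. This extension therefore satisfies the subsolution inequality on $\Gamma$ with margin $c\sigma$. By (D), a positive margin remains when we lower $\epsilon$ by a small constant times $\sigma$, and then take $p$ and $q$ finite but large. Now (S) gives $\sigma\le C\eta$, that is,
$$e^{-2\kappa b}\le C\eta,\qquad\Theta(a+Cw)\le C\eta.$$
With (7), this is the lower bound in (11).

Finally, substituting the right-hand side of (12) for $\eta$ in (11) gives $N+O(w)$. Multiplying or dividing $\eta$ by $M$ changes the main terms of (11) by at least $cw\log M$. A large constant $M$ gives both bounds in (12). ∎

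**Corollary 1.** Let the ensemble satisfy the assumptions of Theorem 2. Let $k>0$ solve
$$\mu(\epsilon^{\rm pot})\left(\frac{\sinh(k/2)}{k/2}\right)^2=1.$$
If $d=2$, define $k_0$ in the same way from $\mu_0(\epsilon^{\rm pot})$. For $w\ge w_0$ and $C\le\nu=N/w\le cw$,
$$\epsilon(N,w)-\epsilon^{\rm pot}\asymp\begin{cases}e^{-\nu kk_0/(k+k_0)},&d=2,\\ \nu^{2k/\log(d-1)}e^{-k\nu},&d\ge3.\end{cases}$$

*Proof.* By (5) and Proposition 2, $w\kappa=k+O(w^{-2})$, and likewise for $\kappa_0$. In the stated range, these substitutions change (12) by a bounded factor. For small $c$, the term $\epsilon^{\rm pot}-\epsilon_w$ is less than half of $\epsilon(N,w)-\epsilon_w$. ∎

## V. Conclusion

For nonbinary ensembles with degrees at least two and positive rate, a chain with large $w$ and $N\le cw^2$ decodes strictly above the potential threshold. For nondegenerate ensembles, the critical length near $\epsilon_w$ is the sum of two explicit lengths, up to $O(w)$. One is the distance between the fronts, and the other is their total distance from the terminations. We have not determined the order of $\epsilon^{\rm pot}-\epsilon_w$. This is why Corollary 1 is restricted to $N\le cw^2$, while Theorem 2 has no upper restriction on $N$. The exact order for degenerate ensembles is also not determined here.

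## Appendix A. The Lower Bound in Proposition 2

The regularity step below is a discrete counterpart of the analyticity of solutions of functional differential equations [14]. The endpoint identity is a lattice version of those in [6], [10].

Suppose that $\epsilon_w<\epsilon<\epsilon^{\rm pot}$. Put $\chi(\tau)=(1+e^{-\tau})^{-1}$ and $s_j=\chi(j/w)$. Let $x$ be the maximal solution of
$$x=A^*(sf_\epsilon(y)),\qquad y=Aq,\qquad q=g(x).$$
It is nondecreasing and tends to $0$ at $-\infty$. By part 1) of Lemma 1, it dominates a far translate of a nonzero CFP at some $\epsilon'\in(\epsilon_w,\epsilon)$. Its limit $z$ at $+\infty$ is therefore a nonzero UFP. We show that $U(z;\epsilon)\le Ce^{-cw}$. Part 3) of Lemma 4 then gives the bound on letting $\epsilon\downarrow\epsilon_w$.

Let $\nabla$ be the forward difference. For scalar sequences of bounded variation, put
$$\|u\|_{\rm BV}=\|u\|_\infty+\|\nabla u\|_1,\qquad\Phi_u(\sigma)=\sum_{k\ge0}\frac{(\sigma w)^k}{k!}\|\nabla^ku\|_{\rm BV}.$$
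The series converges for every $\sigma$, since $\nabla$ has norm at most two. The discrete Leibniz rule gives $\Phi_{uv}\le\Phi_u\Phi_v$. Since $w\nabla Au$ is a difference of two translates of $u$, we have $\Phi'_{Au}\le2\Phi_u$. The same holds for $A^*$.

We have $|\chi'(\zeta)|\le C\chi'(\tau)$ for real $\tau$ and complex $\zeta$ with $|\zeta-\tau|\le2$. Cauchy's estimate gives
$$|\chi^{(k)}(\tau')|\le C(k-1)!\,\chi'(\tau)\qquad(k\ge1,\ |\tau'-\tau|\le1).\tag{16}$$
Hence $\|\nabla^ks\|_{\rm BV}\le Ck!\,w^{-k}$ and $\Phi_s(1/2)\le C$.

Let $\Phi$ be the sum of $\Phi_u$ over the coordinates of $x$ and $y$. Then $\Phi(0)\le4m$. Since $f$ and $g$ are polynomials, $\Phi'\le C(1+\Phi)^C$ on $[0,1/2]$. Thus $\Phi(\sigma_0)\le C$ for some $\sigma_0\in(0,1/2]$ independent of $w$. Every fixed polynomial $u$ in $s$ and the coordinates of $x,y$ consequently satisfies
$$\|\nabla^ku\|_{\rm BV}\le Ck!\,(\sigma_0w)^{-k}.\tag{17}$$

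Put $n=\lfloor\sigma_0w/20\rfloor$, $\ l_n(X)=\sum_{k=1}^n(-1)^{k-1}X^k/k$, and $\partial=l_n(\nabla)$. On a product, $\nabla$ acts as $X+Y+XY$, where $X$ and $Y$ take differences of the two factors. The defect $\partial(uv)-u\,\partial v-v\,\partial u$ therefore corresponds to
$$l_n(X+Y+XY)-l_n(X)-l_n(Y).$$
This polynomial is divisible by $XY$. Its monomials have degrees in $(n,2n]$, by the functional equation of the logarithm. The absolute values of its coefficients sum to at most $3^{n+1}$. By (17), the defect has $\ell^1$ norm at most
$$C3^n\big(2n/(\sigma_0w)\big)^n\le Ce^{-cw}.$$
By induction on the degree, $\partial$ obeys the chain rule for fixed polynomials, up to an $\ell^1$ error $Ce^{-cw}$.

Also $\sum_t\partial u_t=u_{+\infty}-u_{-\infty}$, and $\partial$ commutes with $A$. Apply these facts to $\langle x,q\rangle-G(x)$ and to $sF(y)$:
$$\langle z,g(z)\rangle-G(z)=\sum_t\langle x_t,\partial q_t\rangle+O(e^{-cw}),$$
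$$F(g(z))=\sum_jF(y_j)\,\partial s_j+\sum_t\langle x_t,\partial q_t\rangle+O(e^{-cw}).$$
By (16), $\partial s_j\ge\chi'(j/w)(c/w-C/w^2)\ge0$. Since $F\ge0$, subtraction gives $U(z;\epsilon)\le Ce^{-cw}$. ∎

## Appendix B. Proof of Proposition 1

Here constants depend only on $m$ and $\alpha$. For $d\ge3$ we have $\mu_0=0$. A UFP with $|z|\le1/(2r)$ satisfies $|z|\le(r|z|)^{d-1}\le r2^{2-d}|z|$, so it is zero for large $d$. By compactness, a nonzero UFP $z$ with $U\le0$ therefore exists at $\epsilon^{\rm pot}$.

For any such $z$, part 3) of Lemma 1 gives
$$\langle z,g(z)\rangle-G(z)=\int_0^1\langle\tau z,g'(\tau z)z\rangle\,d\tau\ge D_{11}\int_0^{1/(2r)}(r-1)u(1-u)^{r-2}\,du\ge\frac cr.$$
On the other hand, $F(g(z))=H(z\boxdot g(z))/d\le m|z|/d$. So $U(z)\le0$ forces $z^{(1)}\ge c_2$ for a constant $c_2>0$.

Consider the convex set $\{x\in\mathcal X:x^{(1)}\ge c_2\}$. On it, the sum of $r-2$ independent messages lies in some hyperplane with probability at most $2^m(1-c_2/2)^{r-2}$. The entries of $g'$ are therefore at most $r2^m(1-c_2/2)^{r-2}$, while those of $f'$ are at most $d$. For large $d$, the map $T$ has Lipschitz constant less than one on this set. Hence $z$ is unique, and the spectral radius of $T'(z)$ is less than one. ∎
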